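# On Relaxing Decomposability in Deterministic Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arithmetic circuits (ACs) that are deterministic, decomposable and smooth compute marginals and most probable explanations (MPEs) in a single pass. We keep determinism, drop the other two properties, and ask only that evaluating the circuit under a partial instantiation still return the marginal. For binary variables and non-negative parameters, we show that such circuits still compute MPEs and can be exponentially smaller. In particular, we give a Boolean factor over $N$ variables that has a parameter-free circuit of this kind of size $O(N)$, while every decomposable circuit with exactly the same support has size $2^{\Omega(N)}$. We also show that soft evidence is #P-hard on these circuits. Finally, the saving is at most a factor $O(N)$ unless two instantiations that differ in one variable have the same positive value.

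## 1 Introduction

Inference with arithmetic circuits has traditionally rested on three properties: determinism, decomposability and smoothness (Darwiche, 2003). Choi & Darwiche (2017) separated their roles. They defined what it means for a circuit to compute the marginals of a factor, showed that decomposability and smoothness suffice for this, and showed that adding determinism yields MPEs. They also proved that relaxing determinism can save exponential space, at the price of making MPE intractable.

This leaves the complementary question of whether decomposability and smoothness can be relaxed while keeping determinism and both queries. Poon & Domingos (2011) gave a small circuit that computes marginals with neither property, but later results suggest that little is gained this way. The two properties become necessary if a circuit must integrate arbitrary leaf functions (Martens & Medabalimi, 2014). Weakening decomposability to consistency saves only polynomial space in smooth circuits (Peharz et al., 2015). Deterministic and consistent circuits that are not smooth can be exponentially smaller than decomposable ones (de Colnet & Mengel, 2021), but evaluating them does not give marginals. Circuits that need only agree with a multilinear polynomial on all 0/1 inputs can also be exponentially smaller (Jukna, 2016), but we will see that this cannot happen for the polynomial of a factor.

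Our main result is that a deterministic circuit which computes marginals can be exponentially smaller than every decomposable circuit, deterministic or not. The gap is $O(N)$ versus $2^{\Omega(N)}$, which is the largest possible up to the hidden constants. The small circuit has no parameters, so it can be read as a Boolean circuit that counts its own models under every partial instantiation.

We make three further contributions, all for binary variables. First, the MPE algorithm of Chan & Darwiche (2006) is correct on every deterministic circuit that computes marginals. Second, large savings require the factor to have ties between neighboring instantiations. This lets us remove decomposability and smoothness from the hypotheses of the lower bound of Choi & Darwiche (2017). Third, the relaxation makes soft evidence #P-hard.

Section 2 fixes our definitions. Section 3 explains why decomposability and smoothness must be relaxed together, and Section 4 shows what determinism provides without them. Section 5 proves the separation and the hardness result. Three supporting lemmas are proved in the appendix.

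## 2 Arithmetic Circuits

We follow the notation of Choi & Darwiche (2017). Throughout, $\mathbf X$ is a set of $N$ variables with values in $\{0,1\}$. A *factor* $f$ maps each instantiation $\mathbf x$ to a non-negative number. Its *support* is the set where it is positive, and it is *Boolean* if its values are in $\{0,1\}$. *Evidence* is an instantiation $\mathbf y$ of some $\mathbf Y\subseteq\mathbf X$. The *marginal* $f(\mathbf y)$ is the sum of $f(\mathbf x)$ over all $\mathbf x$ that extend $\mathbf y$, written $\mathbf x\sim\mathbf y$.

**Definition 1.** An *arithmetic circuit* $\mathcal{AC}$ is a rooted DAG of $+$-nodes and $*$-nodes whose leaves are indicators $\lambda_{X=i}$ or non-negative parameters. Its *size* is its number of nodes and edges. The value $\mathcal{AC}(\mathbf y)$ is obtained by setting an indicator to $0$ if $\mathbf y$ contradicts it, and to $1$ otherwise. The circuit *computes* $f$ if $\mathcal{AC}(\mathbf x)=f(\mathbf x)$ for all $\mathbf x$. It *computes the marginals* of $f$ if $\mathcal{AC}(\mathbf y)=f(\mathbf y)$ for all evidence $\mathbf y$.

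We write $g\equiv g'$ when two expressions in the indicators agree under all evidence. Let $w_X=\lambda_{X=0}\lambda_{X=1}$, which is $1$ if $X$ is unobserved and $0$ otherwise. Then

$$\lambda_{X=i}^2\equiv\lambda_{X=i},\qquad \lambda_{X=0}+\lambda_{X=1}\equiv 1+w_X. \tag{1}$$

The second identity underlies the example of Poon & Domingos (2011). On its right side, one summand omits $X$ and the other mentions it twice, and the two errors cancel.

Without decomposability, a node may be reached along several paths of one subcircuit. We therefore define subcircuits on the circuit unfolded into a tree.

**Definition 2 (Subcircuits).** A *subcircuit* is obtained from the unfolded circuit by starting at the root and keeping one child of each $+$-node and all children of each $*$-node. Its *term* is the set of values whose indicators it contains. Its *coefficient* is the product of its parameters, and it is *live* if this product is positive. It is *conflicting* if its term has both values of some variable. It is *compatible* with $\mathbf y$ if $\mathbf y$ contradicts no value in its term.

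The *maximizer circuit* $\mathcal{AC}_{\max}$ has a max-node in place of each $+$-node. Since products of non-negative numbers distribute over both sums and maxima, we have the following.

**Lemma 1.** *The value $\mathcal{AC}(\mathbf y)$ is the sum of the coefficients of the subcircuits compatible with $\mathbf y$. The value $\mathcal{AC}_{\max}(\mathbf y)$ is the largest of these coefficients, or $0$ if there are none.*

## 3 Decomposability and Smoothness

Let $\mathit{vars}(v)$ be the set of variables with an indicator at or below node $v$.

**Definition 3 (Decomposability and Smoothness).** A circuit is *decomposable* if the children of each $*$-node have pairwise disjoint variables. It is *smooth* if it mentions every variable and the children of each $+$-node have the same variables.

Decomposability excludes conflicting subcircuits, and smoothness excludes subcircuits that omit a variable. In a circuit that computes marginals, these two defects must balance.

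**Lemma 2 (Balance).** *Suppose $\mathcal{AC}$ computes the marginals of a factor. Let $\theta_\alpha$ be the coefficient of subcircuit $\alpha$, and let $m_\alpha$ be the number of variables it omits. Then*

$$\sum_{\alpha\text{ conflicting}}\theta_\alpha=\sum_{\alpha\text{ not conflicting}}\theta_\alpha\,(2^{m_\alpha}-1).$$

*Proof.* Under empty evidence the circuit evaluates to $\sum_\alpha\theta_\alpha$, and this must equal $\sum_{\mathbf x}\mathcal{AC}(\mathbf x)$. A conflicting subcircuit is compatible with no $\mathbf x$. Any other subcircuit is compatible with $2^{m_\alpha}$ of them. Now apply Lemma 1. ∎

When both sides are zero, the two properties can be restored. The next lemma is essentially due to Peharz et al. (2015) and de Colnet & Mengel (2021). The appendix gives a proof in our setting.

**Lemma 3.** *Suppose a circuit has size $s$ and the term of every live subcircuit is an instantiation of $\mathbf X$. Then its factor is computed by a decomposable and smooth circuit of size $O(Ns)$. The new circuit is deterministic (Definition 4) if the original one is.*

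**Corollary 1.** *The conclusion of Lemma 3 holds for every circuit that computes marginals and is either decomposable or smooth.*

*Proof.* One side of the equation in Lemma 2 is zero, so both are. ∎

The same conclusion holds for a circuit that computes marginals and also returns $0$ whenever both indicators of a variable are set to $0$, since no live subcircuit can then omit a variable. Such inputs do not arise from evidence, and our constructions rely on this.

## 4 Determinism

**Definition 4 (Determinism).** A circuit is *deterministic* if, under each complete instantiation $\mathbf x$, no $+$-node has two non-zero inputs.

For example, the circuit $1+w_X$ is deterministic, although it is neither decomposable nor smooth.

**Lemma 4.** *Suppose a deterministic circuit computes $f$, and $f(\mathbf x)>0$. Then exactly one live subcircuit is compatible with $\mathbf x$, and its coefficient is $f(\mathbf x)$.*

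*Proof.* Every node of such a subcircuit is non-zero under $\mathbf x$, so its choice at each $+$-node is forced. The rest follows from Lemma 1. ∎

Lemma 4 says nothing about conflicting subcircuits, which become active under partial evidence and might mislead the maximizer circuit. Computing marginals turns out to control them.

**Lemma 5.** *Suppose $\mathcal{AC}$ computes the marginals of $f$, and let $\alpha$ be a subcircuit with coefficient $\theta$. If $\mathbf x$ agrees with $\alpha$ on every variable for which $\alpha$ has exactly one value, then $f(\mathbf x)\ge\theta$.*

*Proof.* Let $\mathbf S$ be the set of variables for which $\alpha$ has both values. For $\mathbf J\subseteq\mathbf S$, let $\mathbf y_{\mathbf J}$ agree with $\mathbf x$ outside $\mathbf S$, disagree with $\mathbf x$ on each variable of $\mathbf J$, and leave $\mathbf S\setminus\mathbf J$ unobserved. By inclusion–exclusion,

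$$f(\mathbf x)=\sum_{\mathbf J\subseteq\mathbf S}(-1)^{|\mathbf J|}f(\mathbf y_{\mathbf J})=\sum_{\mathbf J\subseteq\mathbf S}(-1)^{|\mathbf J|}\mathcal{AC}(\mathbf y_{\mathbf J}).$$

Expand the last sum by Lemma 1. A subcircuit contributes its coefficient once if it is compatible with $\mathbf x$ outside $\mathbf S$ and contains the value of $\mathbf x$ for every variable in $\mathbf S$. Otherwise its net contribution is zero. Subcircuit $\alpha$ is of the first kind, and all coefficients are non-negative. ∎

We can now extend Theorem 3 of Choi & Darwiche (2017).

**Theorem 1.** *If a deterministic circuit over binary variables computes the marginals of $f$, then $\mathcal{AC}_{\max}(\mathbf y)=\max_{\mathbf x\sim\mathbf y}f(\mathbf x)$ for all evidence $\mathbf y$.*

*Proof.* By Lemma 4, each positive $f(\mathbf x)$ with $\mathbf x\sim\mathbf y$ is the coefficient of a subcircuit compatible with $\mathbf y$. Conversely, if a subcircuit is compatible with $\mathbf y$, then the instantiation in Lemma 5 can be chosen to extend $\mathbf y$. Hence its coefficient is at most $\max_{\mathbf x\sim\mathbf y}f(\mathbf x)$. Now apply Lemma 1. ∎

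An MPE instantiation is found by tracing a maximizing subcircuit and choosing $\mathbf x\sim\mathbf y$ as in Lemma 5. The restriction to binary variables is needed. For a ternary $X$, the circuit $1+2\lambda_{X=0}\lambda_{X=1}$ is deterministic and computes the marginals of the constant factor $1$, yet its maximizer returns $2$ under empty evidence.

Determinism also limits which factors can benefit from the relaxation. A *tie* of $f$ is a pair of instantiations that differ in one variable and have the same positive value.

**Theorem 2.** *Suppose $f$ has no ties and a deterministic circuit of size $s$ computes its marginals. Then $f$ has a deterministic, decomposable and smooth circuit of size $O(Ns)$.*

*Proof.* Suppose a live, non-conflicting subcircuit omits a variable. It is then compatible with two instantiations that differ only in that variable, and these form a tie by Lemma 4. Hence both sides of the equation in Lemma 2 are zero, and Lemma 3 applies. ∎

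This gives a version of the separation theorem of Choi & Darwiche (2017) whose lower bound assumes neither decomposability nor smoothness.

**Corollary 2.** *There are factors $g_n$ over $n^2+1$ variables with decomposable and smooth circuits of polynomial size, such that every deterministic circuit computing the marginals of a factor with the same support has size $2^{\Omega(n)}$.*

*Proof.* The Sauerhoff function on $n^2$ variables has a decomposable Boolean circuit (DNNF) of size $O(n^2)$, while its deterministic DNNFs have size $2^{\Omega(n)}$ (Bova et al., 2016). Read the small DNNF as an AC, smooth it, and make its nodes binary. Split each node in two according to the parity of its variables. We can then multiply the factor by the constraint that a new variable $Y$ equals the parity of all the others, and we call the result $g_n$.

No factor with the support of $g_n$ has a tie. By Theorem 2, a deterministic circuit of size $s$ for its marginals yields a deterministic and decomposable circuit of size $O(n^2s)$. Replacing sums by disjunctions, products by conjunctions and parameters by truth values gives a deterministic DNNF for the support. Its restrictions to $Y=0$ and $Y=1$ have disjoint models, so their disjunction is a deterministic DNNF for the Sauerhoff function. ∎

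## 5 The Impact of Relaxing Decomposability

We now turn to factors with ties, where the relaxation has both a benefit and a cost. We start with the benefit.

**Theorem 3 (Separation).** *For infinitely many $N$, there is a Boolean factor $f$ over $N$ binary variables such that:*

1. *a deterministic circuit of size $O(N)$ with no parameters computes the marginals of $f$, and its maximizer circuit computes the MPEs of $f$;*
2. *every decomposable circuit that computes a factor with the same support as $f$ has size $2^{\Omega(N)}$.*

There is a constant $\gamma>0$ such that, for infinitely many $n$, some simple 3-regular bipartite graph on $n$ vertices has at least $\gamma k$ edges leaving each set of $k\le n/2$ vertices (see, e.g., Marcus et al., 2015). Fix such a graph. By König's theorem its edges split into three perfect matchings $E_1,E_2,E_3$.

Each vertex $u$ has five variables $A_u,P_u,B_u,Q_u,Z_u$, so $N=5n$. Define the following sums modulo 2:

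$$\pi_1=\sum_{uv\in E_1}a_ua_v,\qquad \pi_2=\sum_{uv\in E_2}a_ua_v,\qquad \pi_3=\sum_{uv\in E_3}b_ub_v.$$

Let $h(\mathbf a,\mathbf b)=[\pi_1=\pi_2=\pi_3]$, where brackets denote 0/1 truth values. A non-constant cyclic sequence of three bits rises exactly once, so with $\pi_4=\pi_1$,

$$1-h=\sum_{c=1}^3[\pi_c=0]\,[\pi_{c+1}=1]. \tag{2}$$

Each summand involves only two matchings, which will make $1-h$ easy for decomposable circuits even though $h$ is hard. That complementing a deterministic DNNF can be costly was recently established (arXiv:2612.32138), and we do not claim this phenomenon as new. Identity (2) is standard in decision tree complexity. Quadratic forms on expanders were used for monotone circuit lower bounds by Chattopadhyay et al. (2022).

The remaining variables tie $\mathbf A$ to $\mathbf B$. We think of $p_u=1$ as proposing the value $a_u$ for $Z_u$, and of $q_u=1$ as proposing $b_u$. Let $S_u\subseteq\{0,1\}$ be the set of proposed values. Vertex $u$ is *settled* if $|S_u|=1$ and *open* otherwise. We define $f=1$ exactly when both of the following hold:

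- $z_u\in S_u$ at every settled vertex;
- $h(\mathbf a,\mathbf b)=1$ or some vertex is open.

The idea is to evaluate $h$ with two independent circuits, each of which multiplies in the indicators of its own proposals. This treats $Z_u$ correctly at settled vertices. At an open vertex it produces one summand of $1+w_{Z_u}$, and the rest of the circuit supplies all the missing terms.

**Lemma 6.** *A deterministic circuit of size $O(n)$ with no parameters computes the marginals of $f$.*

*Proof.* For $S\subseteq\{0,1\}$, let $\lambda_u^S=\prod_{i\in S}\lambda_{Z_u=i}$. A *label* of vertex $u$ consists of values $a_u,p_u,b_u,q_u$ and a set $T_u$. At a settled vertex we require $T_u=S_u$. At an open vertex, $T_u$ is either $S_u$ or its complement, and in the latter case the label is *flipped*. The monomial of a label is

$$\lambda_{A_u=a_u}\,\lambda_{P_u=p_u}\,\lambda_{B_u=b_u}\,\lambda_{Q_u=q_u}\,\lambda_u^{T_u}.$$

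The monomial of a labeling of all vertices is the product of the monomials of its labels.

The marginals of $f$ are given by its polynomial, the sum over $\mathbf x$ of $f(\mathbf x)$ times the indicators of $\mathbf x$. Summing over $z_u$ in this polynomial gives $\lambda_u^{S_u}$ at a settled vertex. At an open vertex it gives $\lambda_{Z_u=0}+\lambda_{Z_u=1}\equiv\lambda_u^{\emptyset}+\lambda_u^{\{0,1\}}$, by (1). It therefore suffices to sum the monomials of all labelings in which $h=1$ or some vertex is open. By (2), these labelings fall into six disjoint classes:

- (a) some label is flipped (so some vertex is open);
- (b) for $c=1,2,3$: no label is flipped, some vertex is open, $\pi_c=0$ and $\pi_{c+1}=1$;
- (c) for $i=0,1$: no label is flipped and $\pi_1=\pi_2=\pi_3=i$.

Suppose a class can be recognized by scanning the vertices in a fixed order with a constant number of memory states, where the update may depend on the position. Its monomials are then summed by the following *scan circuit* of size $O(n)$. There is a $+$-node for each position and state. It has one child per label, namely the monomial of that label times the node for the next position and resulting state. After the last position, accepting states have value $1$ and the others have value $0$. These constants are then simplified away.

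A scan circuit is deterministic. Indeed, two distinct labels of $u$ either disagree on one of $A_u,P_u,B_u,Q_u$, or one of their monomials contains $w_{Z_u}$. In neither case can both monomials be non-zero under a complete instantiation.

Class (a) has a scan circuit $\mathcal D_0$ with one bit of memory. For class (b), the union $E_c\cup E_{c+1}$ (with $E_4=E_1$) consists of disjoint cycles, which we scan one after another. We remember the first and latest labels on the current cycle, the two partial sums, and whether we have seen an open vertex or a flipped label. This gives scan circuits $\mathcal D_1,\mathcal D_2,\mathcal D_3$.

For class (c), write $S_u=S'_u\cup S''_u$, where $S'_u$ holds the proposal made by $(a_u,p_u)$, if any, and $S''_u$ holds the one made by $(b_u,q_u)$. By (1), $\lambda_u^{S_u}\equiv\lambda_u^{S'_u}\lambda_u^{S''_u}$. The sum over the class is therefore equivalent to $\mathcal A_i*\mathcal B_i$, where

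$$\mathcal A_i=\sum_{\mathbf a,\mathbf p:\ \pi_1=\pi_2=i}\ \prod_u\lambda_{A_u=a_u}\lambda_{P_u=p_u}\lambda_u^{S'_u},$$

$$\mathcal B_i=\sum_{\mathbf b,\mathbf q:\ \pi_3=i}\ \prod_u\lambda_{B_u=b_u}\lambda_{Q_u=q_u}\lambda_u^{S''_u}.$$

Both have deterministic scan circuits, with labels $(a_u,p_u)$ along $E_1\cup E_2$ and labels $(b_u,q_u)$ along $E_3$, respectively. Hence

$$\mathcal A_0*\mathcal B_0+\mathcal A_1*\mathcal B_1+\mathcal D_0+\mathcal D_1+\mathcal D_2+\mathcal D_3$$

computes the marginals of $f$. Under a complete instantiation its six summands are non-negative integers with sum $f(\mathbf x)\le1$, so the root is deterministic as well. ∎

This circuit violates decomposability only at the two displayed products and at the products $w_{Z_u}$ of two leaves. No subcircuit mentions a variable more than twice.

For the lower bound, a *rectangle over* $\mathbf Y\subseteq\mathbf X$ is the Cartesian product of a set of instantiations of $\mathbf Y$ and a set of instantiations of $\mathbf X\setminus\mathbf Y$. We call these two sets of variables its *sides*. We use the following form of the rectangle covers of Bova et al. (2016), proved in the appendix.

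**Lemma 7.** *Let $\mathbf W\subseteq\mathbf X$ with $|\mathbf W|\ge2$. If a decomposable circuit of size $s$ computes a factor, then its support is a union of $O(Ns)$ rectangles, each over some $\mathbf Y$ with $|\mathbf W|/3\le|\mathbf Y\cap\mathbf W|\le2|\mathbf W|/3$.*

We measure rectangles by the following distribution $\Pr$. Choose $\mathbf a$ and $\mathbf b$ uniformly. Independently at each vertex, choose $(p_u,q_u)$ uniformly from $\{(1,0),(0,1)\}$. The *source* of $u$ is $A_u$ in the first case and $B_u$ in the second. Finally, set each $Z_u$ to the value of its source. All vertices are then settled, so $f=h$.

**Lemma 8.** *Let $R$ be a rectangle over $\mathbf Y$ contained in the support of $f$, where $\mathbf Y$ contains between $n/3$ and $2n/3$ of the variables $A_u$. Then $\Pr(R)\le2^{-\gamma n/90}$.*

*Proof.* For each outcome $(\mathbf p,\mathbf q)$, let $R_{\mathbf{pq}}$ be the restriction of $R$ to these values. This is a rectangle on which $h=1$ and each $Z_u$ equals its source. Call $u$ *torn* if $A_u$ and $B_u$ are on different sides, and let $t$ be the number of torn vertices.

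*Case 1: $t\ge\gamma n/18$.* At each torn vertex, the source is on the side opposite to $Z_u$ with probability $1/2$, independently of the other vertices. Let $\ell$ be the number of torn vertices where this happens. Two variables that are on opposite sides and are equal throughout a rectangle must be constant on it. Hence $\ell$ of the bits of $\mathbf a,\mathbf b$ are constant on $R_{\mathbf{pq}}$, and $\Pr(R\mid\mathbf p,\mathbf q)\le2^{-\ell}$. Averaging gives

$$\Pr(R)\le(3/4)^t\le2^{-\gamma n/90}.$$

*Case 2: $t<\gamma n/18$.* At least $\gamma n/3$ edges leave the set $\{u:A_u\in\mathbf Y\}$, and fewer than $\gamma n/6$ edges have a torn endpoint. Hence some $E_c$ has at least $\gamma n/18$ edges $uv$ with $A_u,B_u$ on one side and $A_v,B_v$ on the other. Each edge of $E_c$ is joined by an edge to at most four other edges of $E_c$. We can therefore greedily select $k\ge\gamma n/90$ of these edges so that they form an induced matching.

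Fix $(\mathbf p,\mathbf q)$ and project $R_{\mathbf{pq}}$ onto $\mathbf A,\mathbf B$. The result is a rectangle $R'$ whose density is $\Pr(R\mid\mathbf p,\mathbf q)$, and $\pi_c+\pi_{c+1}=0$ on $R'$. Now fix all variables except the $2k$ that occur in the monomials of $\pi_c$ for the selected edges. Write these as $\xi\in\{0,1\}^k$ on one side and $\eta\in\{0,1\}^k$ on the other. Since the matching is induced, $\pi_c+\pi_{c+1}$ becomes $\sum_j\xi_j\eta_j$ plus an affine function.

The matrix with entries $(-1)^{\pi_c+\pi_{c+1}}$, indexed by $\xi$ and $\eta$, is thus a Hadamard matrix and has spectral norm $2^{k/2}$. If it has an all-ones submatrix with $r$ entries, then $r\le2^{k/2}\sqrt r$, so $r\le2^k$ (Lindsey's lemma). Hence $R'$ has density at most $2^{-k}$ under every such fixing. Averaging gives $\Pr(R)\le2^{-k}$. ∎

*Proof of Theorem 3.* Part 1 follows from Lemma 6 and Theorem 1.

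For Part 2, fix a vertex $u$. With probability $1/2$, its neighbors in $E_1$ and $E_2$ have different $\mathbf A$-values, and then flipping $a_u$ flips $\pi_1+\pi_2$. So $\Pr(\pi_1=\pi_2)\ge1/4$. Similarly, $\pi_3$ takes each value with probability at least $1/4$, and it is independent of $\mathbf a$. Hence $\Pr(f=1)\ge1/16$.

Let $s$ be the size of a decomposable circuit with the support of $f$. Lemma 7 with $\mathbf W=\mathbf A$ and Lemma 8 give $O(Ns)\cdot2^{-\gamma n/90}\ge1/16$. Therefore $s=2^{\Omega(N)}$. ∎

Theorem 3 and Corollary 2 show that the two relaxations are incomparable. Among circuits that compute marginals, deterministic ones can be exponentially smaller than decomposable ones, and vice versa. We note that Theorem 3 concerns exact representation. The models with no open vertex are selected by evidence on $\mathbf P,\mathbf Q$, but they are an exponentially small fraction of all models. The theorem therefore gives no lower bound for approximation in total variation distance.

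We now turn to the cost. *Soft evidence* assigns a non-negative weight to each value, and asks for the sum over $\mathbf x$ of $f(\mathbf x)$ times the weights of its values. A decomposable and smooth circuit answers this query by taking the weights as its indicator values. This method relies on more than computing marginals, since (1) fails for general weights. We show that no other efficient method is likely to exist.

**Theorem 4 (Soft Evidence).** *Given a deterministic circuit over binary variables that is promised to compute the marginals of its factor, answering a soft evidence query is #P-hard. This holds even if parameters and weights are integers and all node values under evidence have polynomially many bits.*

Broadrick et al. (2025) used parity constraints to give a function whose marginals are computable in polynomial time but whose soft evidence queries are #P-hard. We use the same source of hardness. Our task is to obtain the marginals from a deterministic circuit without subtraction. The tool is the next lemma, which adapts the idea of Hrubeš (2020) that subtraction can be absorbed by a sufficiently large fixed polynomial.

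**Lemma 9.** *Let $U=\prod_{X\in\mathbf X}(\lambda_{X=0}+\lambda_{X=1})$. Let $g$ be a circuit, and let $L$ be at least the value of $g$ when all indicators are set to $2$. Then some circuit of size polynomial in $N$ and the size of $g$ is equivalent to $LU-g$.*

*Proof.* Make all nodes binary, and let $K_v$ be the value of node $v$ when all indicators are $2$. We build a circuit $v^*\equiv U(K_v-v)$ for each node.

For a parameter, take $v^*=0$. For $v=\lambda_{X=i}$, take

$$v^*=(1+\lambda_{X=1-i})\prod_{X'\ne X}(\lambda_{X'=0}+\lambda_{X'=1}),$$

which is verified by considering $X=i$, $X=1-i$ and $X$ unobserved. For internal nodes, take

$$(v_1+v_2)^*=v_1^*+v_2^*,\qquad (v_1v_2)^*=K_{v_2}v_1^*+v_1v_2^*.$$

Then $LU-g\equiv(L-K_g)U+g^*+(U-1)g$. Finally, by (1) and telescoping, $U-1\equiv\sum_jw_{X_j}\prod_{i<j}(1+w_{X_i})$. ∎

*Proof of Theorem 4.* Counting the perfect matchings of a 3-regular bipartite graph is #P-hard (Dagum & Luby, 1992). Take such a graph, with $n$ vertices and edges $e=1,\dots,m$. Each edge has variables $A_e,B_e,Z_e$. One endpoint reads $A_e$ and the other reads $B_e$. Call $(\mathbf a,\mathbf b)$ *even* if the three bits read by each vertex have an even sum. For an integer $L$ to be chosen below, define

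$$f(\mathbf a,\mathbf b,\mathbf z)=[\mathbf a=\mathbf b=\mathbf z\text{ and }(\mathbf a,\mathbf b)\text{ is even}]+mL\,[\mathbf a\ne\mathbf b].$$

Give weight $\tau=2^{m+1}$ to each value $Z_e=1$ and weight $1$ to all other values. The answer to this query is

$$mL(4^m-2^m)(1+\tau)^m+\sum_F\tau^{|F|},$$

where $F$ ranges over the edge sets in which all degrees are even. The base-$\tau$ digits of the last sum count these sets by size. Those of size $n$ are exactly the complements of perfect matchings. It remains to construct, in polynomial time, a deterministic circuit for the marginals of $f$.

Let $t_e(i,j)=\lambda_{A_e=i}\lambda_{Z_e=i}\,\lambda_{B_e=j}\lambda_{Z_e=j}$ and

$$\mathcal T=\sum_{(\mathbf a,\mathbf b)\text{ even}}\ \prod_et_e(a_e,b_e).$$

This sum factors into a product, over the vertices, of sums of four mutually exclusive monomials. So $\mathcal T$ has a small deterministic circuit. Its terms with $\mathbf a=\mathbf b$ give the marginals $\mathcal M$ of the first summand of $f$. Grouping the other terms by the first edge with $a_e\ne b_e$ gives

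$$\mathcal T\equiv\mathcal M+\sum_{e}\sum_{i\in\{0,1\}}t_e(i,1-i)\,r_{e,i}. \tag{3}$$

Here $r_{e,i}$ is the sum of $\prod_{d\ne e}t_d(a_d,b_d)$ over the even $(\mathbf a,\mathbf b)$ with $(a_e,b_e)=(i,1-i)$ and $a_d=b_d$ for all $d<e$. By Lemma 10 in the appendix, $r_{e,i}\equiv r^+_{e,i}-r^-_{e,i}$ for two small circuits over the variables of the other edges. Let $L\ge1$ be an integer of polynomial length that bounds every $r^+_{e,i}$ when all indicators are $2$.

For the second summand of $f$, define

$$o_e=(\lambda_{A_e=0}\lambda_{B_e=0}+\lambda_{A_e=1}\lambda_{B_e=1})(\lambda_{Z_e=0}+\lambda_{Z_e=1}),$$

$$\delta_e=\lambda_{A_e=0}\lambda_{B_e=1}+\lambda_{A_e=1}\lambda_{B_e=0},\qquad v_e=o_e+\delta_e,\qquad u_e=v_e+\delta_ew_{Z_e}.$$

By (1), $u_e$ is equivalent to the product of $\lambda_{X=0}+\lambda_{X=1}$ over the three variables of $e$. The marginals of $[\mathbf a\ne\mathbf b]$ are therefore $\prod_eu_e-\prod_eo_e$.

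Let $U_e=\prod_{d\ne e}u_d$ and $V_e=\prod_{d\ne e}v_d$. For each $e$,

$$\prod_du_d-\prod_dv_d=\delta_ew_{Z_e}U_e+v_e(U_e-V_e).$$

Sum this over $e$, use $\delta_ew_{Z_e}=\sum_it_e(i,1-i)$, and substitute (3). The marginals of $f$ become

$$\mathcal T+mL\Big(\prod_ev_e-\prod_eo_e\Big)+\sum_{e,i}t_e(i,1-i)\,(LU_e-r_{e,i})+L\sum_ev_e(U_e-V_e). \tag{4}$$

We remove the three subtractions in turn.

- The first difference equals $\sum_e\big(\prod_{d<e}o_d\big)\delta_e\big(\prod_{d>e}v_d\big)$. This circuit is deterministic, since under a complete instantiation only the first $e$ with $a_e\ne b_e$ contributes.
- The second is equivalent to $(LU_e-r^+_{e,i})+r^-_{e,i}$, to which Lemma 9 applies.
- The third telescopes into a sum of products, each containing some $u_d-v_d=\delta_dw_{Z_d}$.

The last two parts of (4) are thus sums of expressions $w_Z*g$, where $g$ is a circuit. In each of them, replace every leaf $\ell$ of a separate copy of $g$ by $w_Z*\ell$. Since $w_Z\in\{0,1\}$, the result is equivalent to $w_Z*g$, and all of its $+$-nodes have only zero inputs under complete instantiations. Under such instantiations, the first part of (4) vanishes unless $\mathbf a=\mathbf b$, and the second vanishes unless $\mathbf a\ne\mathbf b$. The whole circuit is therefore deterministic. Its parameters and node values have polynomial length by Lemma 10 and the construction in Lemma 9. ∎

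Each relaxation thus has its own price. Relaxing determinism keeps marginals and soft evidence but loses MPE. Relaxing decomposability and smoothness keeps marginals and MPE but loses soft evidence. It also gives up a structural guarantee of correctness, so a compiler that produces such circuits must ensure by construction that they compute marginals.

## A Proofs

*Proof of Lemma 3.* The claim is trivial for the zero factor. Otherwise, delete all nodes that have no live subcircuit, and then all unreachable nodes. Every subcircuit of a node is now live and extends to a live subcircuit of the root.

Say that node $v$ *owns* $X$ if both indicators of $X$ occur below it. In that case, the part of a root subcircuit outside an occurrence of $v$ cannot mention $X$, since some choice below $v$ would create a conflict. Hence every term of $v$ has exactly one value of $X$. This has two consequences.

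- If a $*$-node owns $X$, then exactly one child mentions $X$, and that child owns it. Otherwise two children could contribute opposite values.
- If a $+$-node owns $X$ and its child $c$ does not, then all terms of $c$ contain the same value of $X$.

Replace every indicator leaf by $1$. On each edge from a $+$-node $v$ to a child $c$, multiply by the indicators of these common values, one for each variable owned by $v$ but not by $c$. Do the same above the root for the variables it does not own.

By induction, the new copy of $v$ mentions exactly the variables that $v$ owns. Its subcircuits correspond one-to-one to those of $v$, with the same coefficients and with terms restricted to the owned variables. The new circuit is therefore decomposable and smooth, has size $O(Ns)$, and computes the same factor.

Suppose a new $+$-node has two non-zero inputs under some instantiation. It then has two subcircuits with the same term. Extending both in the same way gives two live root subcircuits with the same term $\mathbf x$. By Lemma 4, the original circuit was not deterministic. ∎

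*Proof of Lemma 7.* Make the nodes binary, and smooth the circuit by multiplying with $\lambda_{X=0}+\lambda_{X=1}$ where needed. This preserves decomposability and the factor, and gives size $O(Ns)$. The support is now the set of terms of live subcircuits.

Walk down a live subcircuit from the root, choosing at each $*$-node a child with the most variables from $\mathbf W$. The first node $v$ with at most $2|\mathbf W|/3$ such variables has at least $|\mathbf W|/3$ of them. For each such $v$, let $R_v$ be the set of terms of live subcircuits that contain $v$. These sets cover the support.

By decomposability, $v$ occurs only once in such a subcircuit. The part below $v$ instantiates $\mathit{vars}(v)$, the rest instantiates the other variables, and the two parts can be chosen independently. So $R_v$ is a rectangle over $\mathit{vars}(v)$. ∎

**Lemma 10.** *For each $r_{e,i}$ in (3), one can construct in polynomial time circuits $r^+_{e,i}$ and $r^-_{e,i}$ over the variables of the other edges, with integer parameters, such that $r_{e,i}\equiv r^+_{e,i}-r^-_{e,i}$. Their node values have polynomial length when all indicators are set to $2$.*

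*Proof.* Under evidence, $r_{e,i}$ counts the solutions of a linear system modulo 2 with one equation per vertex. For $d<e$ there is one unknown $a_d=b_d$, which occurs in two equations. For $d>e$ there are two unknowns, each occurring in one equation. The evidence leaves each unknown free, fixes it, or excludes both of its values. In the last case the count is zero.

Otherwise, substitute the fixed values. Form a multigraph on the equations and one extra vertex $\bot$. Each free unknown is an edge joining its two equations, or joining its only equation to $\bot$. The system is solvable exactly when the right-hand sides have an even sum in every component that avoids $\bot$. It then has $2^j$ solutions, where $j$ is the number of edges minus the number of vertices plus the number of components.

Undirected connectivity is decidable in logarithmic space (Reingold, 2008), so solvability and $j$ can be computed from the indicator values in logarithmic space. The time-stamped configurations of this computation form a branching program that can be built in polynomial time. Its arcs carry labels $1$, $\lambda$ or $1-\lambda$, and its sinks carry outputs $0$ or $2^j$. Thus $r_{e,i}$ is equivalent to the sum, over all paths, of the product of the arc labels and the output.

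Compute this sum node by node, representing each partial sum as a difference $g^+-g^-$ of two circuits. Addition, and multiplication by $\lambda$ or by an output, act on the two parts separately. Multiplication by $1-\lambda$ gives the pair $(g^++\lambda g^-,\ g^-+\lambda g^+)$. When all indicators are $2$, each arc multiplies $g^++g^-$ by at most $3$. Paths have polynomial length and each node has at most two outgoing arcs, so all values have polynomial length. ∎

## References

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

Broadrick, O., Agarwal, S., Van den Broeck, G., and Bläser, M. The limits of tractable marginalization. *ICML*, 2025.

Chan, H. and Darwiche, A. On the robustness of most probable explanations. *UAI*, 2006.

Chattopadhyay, A., Datta, R., Ghosal, U., and Mukhopadhyay, P. Monotone complexity of spanning tree polynomial re-visited. *ITCS*, 2022.

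Choi, A. and Darwiche, A. On relaxing determinism in arithmetic circuits. *ICML*, 2017.

Dagum, P. and Luby, M. Approximating the permanent of graphs with large factors. *Theoretical Computer Science*, 102, 1992.

Darwiche, A. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50, 2003.

*d-DNNF is not polynomially closed under negation.* arXiv:2612.32138, 2026.

de Colnet, A. and Mengel, S. A compilation of succinctness results for arithmetic circuits. *KR*, 2021.

Hrubeš, P. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

Jukna, S. Lower bounds for monotone counting circuits. *Discrete Applied Mathematics*, 213, 2016.

Marcus, A., Spielman, D., and Srivastava, N. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182, 2015.

Martens, J. and Medabalimi, V. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

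Peharz, R., Tschiatschek, S., Pernkopf, F., and Domingos, P. On theoretical properties of sum-product networks. *AISTATS*, 2015.

Poon, H. and Domingos, P. Sum-product networks: A new deep architecture. *UAI*, 2011.

Reingold, O. Undirected connectivity in log-space. *Journal of the ACM*, 55, 2008.
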